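# When Is It Safe to Store Fresh Embeddings? Sharp Thresholds for Subgraph-wise GNN Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Message Compensation (LMC) trains a graph neural network (GNN) on one of $B$ subgraphs at a time and keeps historical embeddings for the others. For recurrent GNNs, it solves a local fixed-point equation at every iteration but never stores the solution. We ask whether the solution can be stored, and show that the sharp threshold for the contraction factor is $1/3$. Below $1/3$, the stored solutions track the true embeddings. Above $1/3$, they can amplify errors by $e^{\Omega(\sqrt B)}$ with high probability, even with frozen parameters. For convolutional GNNs, LMC already stores the analogous values. We show that, with $L$ nonexpansive layers, its worst-case history error is exponential in $L$ with base exactly $3$. Refreshing the layers in reverse order makes the dependence on $L$ at most quadratic.

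## 1 Introduction

Graph neural networks compute node embeddings by repeated message passing. On large graphs, subgraph-wise sampling restricts each training iteration to one part of the graph. GNNAutoScale (GAS) [1] supplies the missing messages from stored historical embeddings. LMC [2], [3] also stores backward variables, and Wang et al. [3] prove its convergence for convolutional GNNs (ConvGNNs) and recurrent GNNs (RecGNNs). Their analysis rests on showing that the histories stay close to the exact values when the layers are Lipschitz in the Frobenius norm and the parameters move slowly.

However, the two versions of LMC treat fresh values differently. LMC4Rec solves the fixed-point equation on the sampled subgraph, uses the solution for one gradient, and discards it. Its history receives only one step of message passing. LMC4Conv passes fresh values through all layers and stores all of them. It is natural to ask whether LMC4Rec could keep its solutions, and whether LMC4Conv pays for doing so.

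In this paper, we answer both questions for Lipschitz layers. Let $\eta$ bound the change of a layer per iteration. The table gives the worst-case history error in units of $\eta$.

| Architecture | Refresh from old values | Store fresh values |
|---|---|---|
| ConvGNN, $L$ nonexpansive layers | $O(BL^2)$ | $O(B\,3^L)$, and the base $3$ is optimal |
| RecGNN, contraction factor $\gamma<1/3$ | $O_\gamma(B)$ | $O_\gamma(B)$ |
| RecGNN, $1/3<\gamma<1$ | $O_\gamma(B)$ | $e^{\Omega_\gamma(\sqrt B)}$ |

The upper bounds are elementary, and our main contribution is the lower bounds. To attain the constant $3$, nearly every local solve must reverse the sign of its block. This seems impossible, since a local solution does not depend on the old value of its own block. We construct a contraction in which the other blocks record that value and keep renewing the record, at an arbitrarily small cost in the Lipschitz constant.

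## 2 Related Work

We review analyses of historical embeddings and of randomized fixed-point iterations.

### 2.1 Historical Embeddings

VR-GCN [4] introduced historical embeddings. The analyses of GAS [1] and REST [5] bound output or gradient errors in terms of the staleness of each layer, which they take as given. Wang et al. bound the staleness itself. For ConvGNNs, the recursion behind [3, Lemma 5] loses a factor $\gamma\sqrt{2|\mathcal V|}$ per layer, where $|\mathcal V|$ is the number of nodes. For RecGNNs, [3, Theorem 6] covers the one-step refresh for all $\gamma<1$. We know of no earlier lower bound showing that the refresh rule makes errors exponential in the depth of a nonexpansive network.

### 2.2 Randomized Fixed-Point Iterations

**One-step updates.** Random block updates of nonexpansive maps are studied in [6]. Our reverse refresh is this Jacobi-type update, which LMC4Rec already uses, applied to a stack of layers.

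**Exact block solves.** Storing local solutions is the randomized nonlinear block Gauss–Seidel method. For linear systems, randomized Gauss–Seidel converges for positive definite matrices [7] and H-matrices [8]. Contractions in a weighted maximum norm tolerate any update order that keeps visiting every block [9]. Euclidean contractions need not belong to these classes.

**Hard instances.** We define an operator on a finite set and extend it by Kirszbraun's theorem [10], as is done in operator performance estimation [11]. We also use the classical device of spreading a cutoff over many logarithmic scales.

## 3 Preliminaries

Section 3.1 fixes notation, and Section 3.2 describes the networks.

### 3.1 Notations

The nodes are partitioned into $B$ blocks. An embedding is a vector $x=(x_b)_{b\in[B]}$ with Euclidean (Frobenius) norm $\|x\|$. We write $x[b\leftarrow y]$ for $x$ with block $b$ replaced by $y$, and $\|x\|_{L^2}=(\mathbb E\|x\|^2)^{1/2}$.

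The sampled blocks $b_1,b_2,\dots$ are independent and uniform on $[B]$. A quantity with iteration index $k$ is *predictable* if it is a function of $b_1,\dots,b_{k-1}$.

### 3.2 Graph Neural Networks

At iteration $k$, a ConvGNN has layers $f^{l,k}$ and exact embeddings
$$H^{l,k}=f^{l,k}(H^{l-1,k}),\qquad l\in[L],$$
where $H^{0,k}=X$ is the fixed input. A RecGNN has one layer $f^k$, and its exact embedding is the fixed point $H^k=f^k(H^k)$.

**Assumption 1.** The layers are predictable and $\gamma$-Lipschitz. Between consecutive iterations, the value of each layer at any input changes by at most $\eta$ in norm.

In [3], a bound of the second kind follows from bounded gradients and Lipschitz dependence on the parameters, with $\eta$ proportional to the learning rate.

Our examples have one node per block, on a complete graph whose edge features identify the endpoints. The aggregated message can then hold each neighbor's embedding in its own slot, so every map is a message passing layer.

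## 4 Storing Fresh Embeddings

We treat ConvGNNs in Section 4.1 and RecGNNs in Section 4.2. Histories are exact at $k=0$ unless stated otherwise, and only block $b_k$ changes at iteration $k$. Proofs are in the appendices.

### 4.1 Refresh Rules for ConvGNNs

#### 4.1.1 Methodology

With $\overline H^{0,k}=X$, we compare two rules:
$$\text{fresh: }\ \overline H^{l,k}_{b_k}=f^{l,k}_{b_k}(\overline H^{l-1,k}),\qquad\qquad \text{reverse: }\ \overline H^{l,k}_{b_k}=f^{l,k}_{b_k}(\overline H^{l-1,k-1}).$$
The fresh rule is the forward pass of GAS, and of LMC4Conv with convex combination coefficients $\beta_i=0$. (The guarantees in [3] require $\beta_i\to0$.) The reverse rule performs the same operations in the order $l=L,\dots,1$.

#### 4.1.2 Theoretical Results

We take $\gamma=1$, so that the network itself amplifies no perturbation.

**Theorem 1.** *Under Assumption 1 with $\gamma=1$, for every $k$,*
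$$\|\overline H^{L,k}-H^{L,k}\|_{L^2}\le\begin{cases}\tfrac32\,3^LB\eta&\text{for the fresh rule,}\\ L(L+1)B\eta&\text{for the reverse rule.}\end{cases}$$

**Theorem 2.** *Let $1<\lambda<3$. For all sufficiently large $B$ and all $2\le L\le\sqrt B$, there is a ConvGNN of width $O_\lambda(B^2)$ that satisfies Assumption 1 with $\gamma=1$ and has the following property. At iteration $k=L\lceil3B\ln B\rceil$, with probability at least $0.99$, the fresh rule gives*
$$\|\overline H^{L,k}-H^{L,k}\|\ge\left(\tfrac14\lambda^{L-1}-\tfrac12\right)\eta.$$
*Only the first layer varies, and all exact embeddings have norm at most $\eta/2$ at all times.*

Taking $L=\lfloor\sqrt B\rfloor$ excludes every bound of the form $\mathrm{poly}(B,L,\text{width})\,c^L\eta$ with $c<3$.

Theorem 2 needs a very large $B$ and a parameter path chosen from the past samples. Exponential growth with a smaller base needs neither.

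**Proposition 1.** *For each $L\ge2$, there is a two-node ConvGNN with linear orthogonal layers $2,\dots,L$ in which a single change of size $\eta$ in the first layer makes the fresh rule satisfy, almost surely,*
$$\sup_k\|\overline H^{L,k}-H^{L,k}\|\ge\frac{2^{(L-1)/2}}{2L}\,\eta.$$

For $L=64$, this factor exceeds $10^7$.

The reverse rule also gives gradients with bias polynomial in the depth. For a predictable loss $\ell^k$, the exact backward variables are
$$V^{L,k}=\nabla\ell^k(H^{L,k}),\qquad V^{l-1,k}=\partial_Hf^{l,k}(H^{l-1,k})^\top V^{l,k}.$$
Refresh block $b_k$ of their histories by these formulas, evaluated at the histories of iteration $k-1$. With $\Pi_b$ the projection onto block $b$, estimate the gradient for the parameters of layer $l$ by
$$\widetilde g^{\,l,k}=B\,\partial_\theta f^{l,k}(\overline H^{l-1,k-1})^\top\,\Pi_{b_k}\overline V^{l,k-1}.$$

**Corollary 1.** *Suppose that Assumption 1 holds with $\gamma=1$. Suppose also that $\partial_Hf^{l,k}$, $\partial_\theta f^{l,k}$ and $\nabla\ell^k$ are bounded by $G$, are $G$-Lipschitz in $H$, and change by at most $G\eta$ per iteration. Under the reverse rule, the bias of $\widetilde g^{\,l,k}$ given $b_1,\dots,b_{k-1}$ has $L^2$ norm $O_G(BL^3\eta)$.*

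### 4.2 Refresh Rules for RecGNNs

#### 4.2.1 Methodology

Let $\gamma<1$. LMC4Rec uses the *one-step rule* $\overline H^k_{b_k}=f^k_{b_k}(\overline H^{k-1})$. It also computes the unique solution $y$ of
$$y=f^k_{b_k}\big(\overline H^{k-1}[b_k\leftarrow y]\big),$$
which is its temporary embedding. The *write-back rule* stores this solution as $\overline H^k_{b_k}$.

#### 4.2.2 Theoretical Results

**Theorem 3.** *Under Assumption 1, for every $k$,*
$$\|\overline H^k-H^k\|_{L^2}\le\begin{cases}2B\eta/(1-\gamma)^2&\text{for the one-step rule, if }\gamma<1,\\ 2B\eta/(1-3\gamma)&\text{for write-back, if }\gamma<1/3.\end{cases}$$
*If the layer is frozen with fixed point $H$ and $\gamma\le1/3$, then write-back from any initial history satisfies*
$$\mathbb E\|\overline H^k-H\|^2\le\Big(1-\frac{1-q^2}{B}\Big)^k\|\overline H^0-H\|^2,\qquad q=\frac{2\gamma}{1-\gamma}\le1.$$

The one-step bound is essentially [3, Theorem 6] and is included for comparison. The next theorem shows that $1/3$ cannot be increased.

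**Theorem 4.** *For every $\gamma\in(1/3,1)$ there is $c>0$ with the following property. Let $B$ be sufficiently large and $n=\lfloor\sqrt B\rfloor\lceil3B\ln B\rceil$.*

1. *For some frozen $\gamma$-contraction and some initial history $\overline H^0\ne H$, write-back gives $\|\overline H^n-H\|\ge e^{c\sqrt B}\|\overline H^0-H\|$.*
2. *For some layers satisfying Assumption 1, write-back from exact histories gives $\|\overline H^n-H^n\|\ge e^{c\sqrt B}\eta$.*

*Each inequality holds with probability at least $0.99$, and the widths are polynomial in $B$.*

Linearization does not detect this threshold.

**Proposition 2.** *For a frozen affine layer with $\gamma<1/2$, write-back satisfies*
$$\mathbb E\|\overline H^k-H\|^2\le3\Big(1-\frac{1-2\gamma}{2B}\Big)^k\|\overline H^0-H\|^2.$$
*For every $\gamma\in(1/\sqrt2,1)$, it diverges almost surely on a linear two-node example.*

**Remark 1.** The lower bounds concern the Lipschitz class and the parameter paths allowed by Assumption 1. We do not claim that these paths arise from gradient descent on a particular loss. Layers that are nonexpansive in a common weighted maximum norm, such as plain graph convolutions with nonexpansive weights and activations, do not show this exponential growth.

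## 5 Conclusion

Discarding the local solution is what lets LMC4Rec handle every Euclidean contraction. Storing it is uniformly stable only up to contraction factor $1/3$. The same mechanism costs the fresh rule of GAS and LMC4Conv a worst-case factor $3$ per layer, and reversing the refresh order removes it.

Two questions remain. Theorem 4 proves exponential amplification over a finite horizon, and we do not know whether divergence as $k\to\infty$ occurs for every $\gamma>1/3$. For affine layers, we have only located the threshold in $[1/2,1/\sqrt2]$.

## Appendix A: Upper Bounds and Linear Examples

### A.1 Tracking a Moving Target

A *proposal* $y_k$ is the predictable vector whose block $b$ would be written if $b_k=b$. Thus $x_k=x_{k-1}[b_k\leftarrow y_{k,b_k}]$. For a predictable target $x_k^*$, put
$$e_k=\|x_{k-1}-x_k^*\|_{L^2},\qquad p_k=\|y_k-x_k^*\|_{L^2}.$$
Averaging over $b_k$ gives
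$$\|x_k-x_k^*\|_{L^2}^2=(1-1/B)e_k^2+p_k^2/B.\tag{1}$$

**Lemma 1.** *Suppose that $x_0=x_0^*$, $\|x_k^*-x_{k-1}^*\|\le\delta$, and $p_k\le Y+qe_k$ for all $k$, where $Y\ge0$ and $0\le q<1$. Then $e_k$, $p_k$ and $\|x_k-x_k^*\|_{L^2}$ are at most $U=(Y+2B\delta)/(1-q)$.*

*Proof.* We have $e_1\le\delta\le U$. If $e_k\le U$, then $p_k\le U-2B\delta$, so (1) is at most $U^2-2\delta U\le(U-\delta)^2$. Hence $e_{k+1}\le U$. ∎

We also use the following fact. If $f$ is $\gamma$-Lipschitz and $y'_b=f_b(x[b\leftarrow y_b])$ for each $b$, then $\|y'_b-f_b(x)\|\le\gamma\|y_b-x_b\|$. Summing squares gives
$$\|y'-f(x)\|\le\gamma\|y-x\|.\tag{2}$$

### A.2 Proofs of Theorem 1, Corollary 1, and Theorem 3

*Proof of Theorem 1.* The target $H^{l,k}$ moves by at most $l\eta$ per iteration. Apply Lemma 1 to each layer in turn with $q=0$, and call the resulting bound $U_l$, with $U_0=0$.

For the fresh rule, (2) gives $p_k^l\le2e_k^{l-1}+p_k^{l-1}\le3U_{l-1}$. Hence $U_l=3U_{l-1}+2Bl\eta$, and the claim follows from $\sum_{l\ge1}l3^{-l}=3/4$.

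For the reverse rule, $p_k^l\le e_k^{l-1}$. Hence $U_l=U_{l-1}+2Bl\eta=l(l+1)B\eta$. ∎

*Proof of Corollary 1.* Since $\|\partial_Hf^{l,k}\|\le1$, all exact backward variables have norm at most $G$. The variable $V^{L,k}$ moves by at most $G(L+1)\eta$ per iteration. Each backward layer adds at most $G^2L\eta$ to this bound, so all of them move by $O_G(L^2\eta)$.

Let $W_l$ be the bound of Lemma 1 for $\overline V^l$. The proposal error is at most $GU_L$ at layer $L$, and at most $W_l+G^2U_{l-1}$ at layer $l-1$. Thus $W_L=O_G(BL^2\eta)$ and $W_{l-1}\le W_l+O_G(BL^2\eta)$.

The conditional mean of $\widetilde g^{\,l,k}$ is $\partial_\theta f^{l,k}(\overline H^{l-1,k-1})^\top\overline V^{l,k-1}$. Its $L^2$ distance from the gradient is at most $GW_l+G^2U_{l-1}=O_G(BL^3\eta)$. ∎

*Proof of Theorem 3.* The fixed point moves by at most $\eta/(1-\gamma)$. The one-step rule has $p_k\le\gamma e_k$. For write-back, (2) with $y'=y$ gives $p_k\le2\gamma e_k+\gamma p_k$, that is, $p_k\le\frac{2\gamma}{1-\gamma}e_k$. Lemma 1 gives the first claim, and (1) gives the second. ∎

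### A.3 Proofs of Propositions 1 and 2

Let $R=2^{-1/2}\begin{pmatrix}1&1\\-1&1\end{pmatrix}$.

*Proof of Proposition 1.* Layers $2,\dots,L$ multiply by $R$. The first layer outputs $(0,\eta)$ at $k=0$ and zero afterwards, so all exact embeddings vanish for $k\ge1$. Put $h_b(s)=\sum_l2^{(l-1)/2}\overline H_b^ls^{l-1}$, modulo $s^L$. Sampling block 1 or block 2 performs, respectively,
$$h_1\leftarrow\frac{s}{1-s}h_2,\qquad h_2\leftarrow-\frac{s}{1-s}h_1.$$
Nothing changes until block 2 is first sampled, when $h_2$ changes by $-\eta/(1-s)$. After that, changes occur when the sampled block switches, and the $j$-th change is $\pm\eta s^{j-1}/(1-s)^j$. In layer $L$ it has size $\eta2^{-(L-1)/2}\binom{L-1}{j-1}$. For some $j\ge2$ this is at least $\eta2^{(L-1)/2}/L$. The error just before or just after that change is at least half as large. ∎

*Proof of Proposition 2.* Translate so that $f(x)=Ax$, and put $Q(x)=\langle x,(I-A)x\rangle$. This lies between $(1-\gamma)\|x\|^2$ and $(1+\gamma)\|x\|^2$. Let $x+u$ be the proposal at $x$, and let $x^+=x+\Pi_bu$. Block $b$ of $(I-A)x^+$ vanishes, so
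$$Q(x^+)=Q(x)+\langle x,(I-A)\Pi_bu\rangle.$$
Put $s=\|x\|$ and $t=\|u\|$. By (2), $\|x+u\|\le\gamma(s+t)$. Therefore
$$2\langle x,(I-A)u\rangle\le\gamma^2(s+t)^2-s^2-t^2+2\gamma st\le-(1-2\gamma)(1+\gamma)(s^2+t^2).$$
Hence $\mathbb EQ(x^+)\le(1-\frac{1-2\gamma}{2B})Q(x)$, which proves the bound.

For divergence, take $A=\gamma R$ and start at $(1,1)$. An update sets one coordinate to $\pm\gamma/(\sqrt2-\gamma)$ times the other. This factor exceeds $1$ in modulus when $\gamma>1/\sqrt2$. ∎

## Appendix B: Sharp Lower Bounds

Theorems 2 and 4 follow from one construction. Put $T=\lceil3B\ln B\rceil$ and $n=\lfloor\sqrt B\rfloor T$.

**Proposition 3.** *Let $1/3<\sigma<1$. For all sufficiently large $B$, there are*

- *a $\sigma$-Lipschitz self-map $F$ of $(\mathbb R^d)^B$, with $F(0)=0$ and $d=O_\sigma(B^2)$, and*
- *a deterministic $x_0$ and predictable $y_1,\dots,y_n$, all of norm at most $\sqrt{2B}$,*

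*such that, with probability $1-o(1)$, the sequence $x_k=x_{k-1}[b_k\leftarrow y_{k,b_k}]$ satisfies*
$$x_{k,b_k}=F_{b_k}(x_k)\quad\text{and}\quad\|x_k\|\ge\tfrac34\sqrt B\qquad\text{for all }1\le k\le n.\tag{3}$$

We use three classical results.

- **Kirszbraun [10].** A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.
- **Johnson–Lindenstrauss [12].** For $0<\tau<1$ and $m$ points in a Hilbert space, some linear map into dimension $O_\tau(\ln m)$ multiplies all their distances by factors in $[\tau,1]$.
- **Hardy [13].** For $a_i\ge0$, we have $\sum_{j\ge1}(j^{-1}\sum_{i\le j}a_i)^2\le4\sum_ia_i^2$.

Fix $1/3<\sigma_0<\sigma_1<\sigma$. We will choose an integer $M_0\ge3$, then $\varepsilon\in(0,1)$, and then an integer $M\ge M_0$, all independent of $B$. Put $K=16M$. The letter $C$ denotes absolute constants.

The idea is as follows. Each block holds a sign $z_b$ and a snapshot of the whole vector $z$ from its last visit. Recent snapshots give a delayed copy $\tilde z$ of $z$, and the map outputs $\sigma_0(z-2\tilde z)$. This output is nearly $\sigma_0$-Lipschitz. Yet at a coordinate that has just flipped, it is nearly $3\sigma_0z_b$, which sustains the flip.

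### B.1 The Process

For $N\in\{M_0,M\}$, define
$$\omega_N(u)=\frac4{\ln N}\Big(\frac1{1+u}-\frac1N\Big)_+,\qquad g_N(v)=\omega_N(\|v\|^2)\,v.$$
A *configuration* $\xi$ consists of $z\in[-1,1]^B$ and, for each block $b$, a snapshot $w_b\in[-1,1]^B$ and a strength $\chi_b\in[0,1]$. Define
$$m_N(q;\xi)=\sum_b\chi_b\,g_N(q-w_b),\qquad m_N(\xi)=m_N(z;\xi),$$
$$P(\xi)=\operatorname{clip}\big(\sigma_0(2m_M(\xi)-z)\big),\qquad \widehat\chi_b(\xi)=\min\{1,|m_{M_0}(\xi)_b|\},$$
where clip projects each coordinate onto $[-1,1]$.

To initialize, introduce artificial steps $b_k=k+K$ for $-K<k\le0$. Start from $z_{-K}=(1,\dots,1)$ with all snapshots and strengths zero. Each artificial step flips coordinate $b_k$ to obtain $z_k$, and sets $(w_{b_k},\chi_{b_k})=(z_k,1)$. This defines $\xi_0$.

For $k\ge1$, let $b=b_k$. For $s\in[-1,1]$, form $\xi^s$ from $\xi_{k-1}$ by setting $z_b=s$ and then $w_b=z$. Since $g_N(0)=0$, neither $P(\xi^s)$ nor $\widehat\chi(\xi^s)$ depends on $\chi_b$.

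The continuous self-map $s\mapsto P_b(\xi^s)$ of $[-1,1]$ has a fixed point. Choose $s=-z_{k-1,b}$ if this is a fixed point, and the least fixed point otherwise. Then set $\chi_b=\widehat\chi_b(\xi^s)$. The resulting configuration $\xi_k$ satisfies
$$z_b=P_b(\xi_k),\qquad\chi_b=\widehat\chi_b(\xi_k),\qquad w_b=z\qquad(b=b_k).\tag{4}$$

### B.2 Regularity of the Process

A block is *spoiled* once it has been sampled at two steps at most $K$ apart. A step is *clean* if its block is unspoiled after that step. Let $O_{i,k}$ count the blocks that are unspoiled after step $k$ and are sampled an odd number of times in $(i,k]$.

**Lemma 2.** *With probability $1-o(1)$ as $B\to\infty$, the following hold through step $n$.*

- *(E1) At most $B^{2/3}$ blocks are spoiled.*
- *(E2) Any $K$ consecutive steps include at most nine unclean ones.*
- *(E3) $O_{i,k}\ge K/4$ whenever $-K\le i\le k-K$.*

*Proof.* Each step spoils a new block with probability at most $K/B$. Since $nK/B=O(\sqrt B\ln B)$, Markov's inequality gives (E1).

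Call a step $k>i$ *$i$-exceptional* if at most $B^{2/3}$ blocks are spoiled before it and one of the following holds:

- the step is unclean;
- $O_{i,k-1}\le2K$, and $b_k$ is one of the blocks counted by $O_{i,k-1}$.

Artificial steps are never exceptional. Given the past, any other step is $i$-exceptional with probability at most $(B^{2/3}+3K)/B\le2B^{-1/3}$. A given window of $K$ steps therefore has ten $i$-exceptional steps with probability at most $K^{10}(2B^{-1/3})^{10}$. There are $O(B^3\ln^2B)$ choices of $i$ and the window, so with probability $1-o(1)$ this never happens. Together with (E1), this gives (E2).

The count $O_{i,k}$ changes by at most one per step. If $O_{i,k}<K/4$, it is thus at most $2K$ throughout the last $K$ steps. Every non-exceptional step among them increases it by one. Hence $O_{i,k}\ge K-18\ge K/4$, a contradiction. This gives (E3). ∎

Call a configuration *regular* if $\|z\|\ge\frac34\sqrt B$ and there is a path $v_0=z,v_1,\dots,v_K$ in $[-1,1]^B$ with the following properties.

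- **(R1)** Each $v_j-v_{j-1}$ is supported on one coordinate $c_j$, and no coordinate occurs more than ten times.
- **(R2)** $4|i-j|-72\le\|v_i-v_j\|^2\le4|i-j|$.
- **(R3)** There are a set $\mathcal A$ of blocks and an injection $j:\mathcal A\to\{0,\dots,K-1\}$ with $w_b=v_{j(b)}$. All but at most $18$ of these $K$ indices are images of blocks of strength $1$. Each block outside $\mathcal A$ has $\chi_b=0$ or $\|w_b-z\|^2\ge K$.

The function $\omega_N$ is nonincreasing, is at most $4/\ln N$, and satisfies $\sum_{j\ge0}\omega_N(4j)=1+O(1/\ln N)$. By (R2) and (R3), every regular configuration therefore has
$$\Big|\sum_b\chi_b\,\omega_N(\|z-w_b\|^2)-1\Big|\le\frac C{\ln N}.\tag{5}$$

**Lemma 3.** *Let $M_0$ and $M$ exceed a constant depending only on $\sigma_0$, and let $B$ be large. On the event (E1)–(E3), all of $\xi_0,\dots,\xi_n$ are regular.*

*Proof.* First suppose that each clean step through $k$ flips its coordinate and writes strength $1$. We show that $\xi_k$ is then regular, with $v_j=z_{k-j}$.

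Unspoiled coordinates equal $\pm1$, so (E1) gives the norm bound. A repeated visit within the last $K$ steps is unclean, so (E2) gives (R1). Among any $r$ consecutive steps of this window, at least $r-18$ are clean steps on blocks visited only once in those $r$ steps. This gives the lower bound in (R2). The upper bound holds because each step changes one coordinate within $[-1,1]$.

Let $\mathcal A$ consist of the blocks visited in the last $K$ steps, and let $j(b)$ be the age of the last visit. At most nine of these steps are unclean, and at most nine others have had their snapshots overwritten. Any other block of positive strength stores some $z_i$ with $i\le k-K$. For it, $\|z_k-z_i\|^2\ge4O_{i,k}\ge K$. This gives (R3).

We now prove the supposition by induction. It holds for the artificial steps. At a clean step on block $b$, tentatively flip $z_b$ and write the new snapshot with strength $1$. By the argument above, the resulting $\xi$ is regular. All of $v_1,\dots,v_K$ have $b$-th coordinate $-z_b$. Hence (5) gives
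$$m_N(\xi)_b=2S_Nz_b\quad\text{with}\quad S_N\ge1-C/\ln N.$$
Since $3\sigma_0>1$, for large $M$ and $M_0$ we have $\sigma_0(4S_M-1)\ge1$ and $2S_{M_0}\ge1$. Thus $P_b(\xi)=z_b$ and $\widehat\chi_b(\xi)=1$, so the process chooses the tentative configuration. ∎

### B.3 Sensitivity of the Delayed Copy

Let $\Phi$ be a Hilbert-space feature map of the Gaussian kernel, so that $\langle\Phi(w),\Phi(w')\rangle=e^{-\|w-w'\|^2/2}$. Its values are unit vectors, and
$$\tfrac12\min\{1,\|w-w'\|^2\}\le\|\Phi(w)-\Phi(w')\|^2\le\|w-w'\|^2.$$
The *tag* of block $b$ is $t_b=\chi_b\Phi(w_b)$. For two configurations,
$$\|t_b-t'_b\|^2\ge(\chi_b-\chi'_b)^2+\tfrac12\chi_b\chi'_b\min\{1,\|w_b-w'_b\|^2\}.\tag{6}$$

**Lemma 4.** *Let $\xi,\xi'$ be regular, and put $h=z-z'$, $D=\|h\|$ and $\Delta=\|t-t'\|$. Then $\|m_N(\xi)\|\le C\sqrt N/\ln N$, and some $\alpha\in[0,1]$ satisfies*
$$\|m_N(\xi)-m_N(\xi')-\alpha h\|\le\kappa_N(D+\Delta),\qquad\kappa_N=\frac C{\sqrt{\ln N}}.$$

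*Proof.* Write $J=\ln N$, $g=g_N$, and $\rho(v)=\sqrt{1+\|v\|^2}$. The function $\rho$ is 1-Lipschitz. The function $g$ vanishes where $\rho\ge\sqrt N$, has norm at most $4/(J\rho)$, and has local Lipschitz constant at most $12/(J\rho^2)$.

**Counting snapshots.** Fix any point $q$. By (R2), at most $u+19$ indices satisfy $\|q-v_j\|^2\le u$. So the $i$-th smallest of the numbers $\rho_j=\rho(q-v_j)$ is at least $\sqrt{i/19}$. For every $s>0$ and every index set $I$, it follows that
$$\#\{j:\rho_j\le s\}\le19s^2,\quad\ \sum_{j\in I}\frac1{\rho_j}\le C\sqrt{|I|},\quad\ \sum_{\rho_j\le2\sqrt N}\frac1{\rho_j^2}\le CJ,\quad\ \sum_{\rho_j>s}\frac1{\rho_j^3}\le\frac Cs.\tag{7}$$
The first two bounds give $\|m_N(\xi)\|\le C\sqrt N/J$. If $D>\sqrt N$, the lemma follows with $\alpha=0$.

Assume now that $D\le\sqrt N$. As $K\ge16N$, blocks outside $\mathcal A$ contribute to neither $m_N(z;\xi)$ nor $m_N(z';\xi)$.

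**Moving the evaluation point.** We compare $m_N(z;\xi)$ with $m_N(z';\xi)$, and may assume $D>0$. Put $r_j=\rho(z-v_j)$ and $r'_j=\rho(z'-v_j)$. At most $76D^2$ indices have $r_j\le2D$. By (7), they contribute at most $CD/J$ at either point.

For the other indices, $r'_j\ge r_j/2$, and
$$g(z-v_j)-g(z'-v_j)=\omega_N(r_j^2-1)\,h+E_j,$$
where $E_j=\big(\omega_N(r_j^2-1)-\omega_N(r_j'^2-1)\big)(z'-v_j)$. Weighted by the strengths, the first terms sum to $\alpha_0h$, with $0\le\alpha_0\le1+C/J$ by (5). Take $\alpha=\min\{\alpha_0,1\}$.

The remainder $E_j$ vanishes unless $r_j\le2\sqrt N$, and
$$\|E_j\|\le\frac{4|r_j^2-r_j'^2|}{Jr_j^2r'_j}\le\frac8J\cdot\frac{D^2+2|\langle h,z-v_j\rangle|}{r_j^3}.$$
By the last bound in (7), the terms with $D^2$ sum to at most $CD/J$.

For the other terms, (R1) gives $|\langle h,z-v_j\rangle|\le2\sum_{i\le j}|h_{c_i}|$ and $\sum_ih_{c_i}^2\le10D^2$. Also (R2) gives $r_j^2\ge j/18$. The Cauchy–Schwarz and Hardy inequalities yield
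$$\sum_{r_j\le2\sqrt N}\frac{|\langle h,z-v_j\rangle|}{r_j^3}\le\sqrt{CJ}\,\Big(\sum_{j\ge1}\frac{\langle h,z-v_j\rangle^2}{r_j^4}\Big)^{1/2}\le C\sqrt J\,D.$$
Therefore $\|m_N(z;\xi)-m_N(z';\xi)-\alpha h\|\le CD/\sqrt J$.

**Changing the tags.** Put $\pi_b=1/\rho(z'-w_b)$ if $\chi_b>0$ and $\rho(z'-w_b)<\sqrt N$, and $\pi_b=0$ otherwise. Define $\pi'_b$ in the same way from $w'_b$ and $\chi'_b$. We claim that
$$\|\chi_bg(z'-w_b)-\chi'_bg(z'-w'_b)\|\le\frac CJ\,\|t_b-t'_b\|\,(\pi_b+\pi'_b).\tag{8}$$
By symmetry, assume $\chi_b\ge\chi'_b$. The difference equals
$$(\chi_b-\chi'_b)\,g(z'-w_b)+\chi'_b\big(g(z'-w_b)-g(z'-w'_b)\big).$$
The first term has norm at most $4(\chi_b-\chi'_b)\pi_b/J$. If $\chi'_b>0$, then
$$\|g(z'-w_b)-g(z'-w'_b)\|\le\frac CJ\min\{1,\|w_b-w'_b\|\}\,(\pi_b+\pi'_b).$$
For $\|w_b-w'_b\|\ge1$, this follows from the norm bound on $g$. Otherwise either both values vanish, or it follows from the local Lipschitz bound, because $\rho$ along the segment is at least half its value at either endpoint. Now (6) gives (8).

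By (7), applied to the paths of $\xi$ and $\xi'$ with $q=z'$, both $\sum_b\pi_b^2$ and $\sum_b\pi_b'^2$ are at most $CJ$. Summing (8) with Cauchy–Schwarz gives $\|m_N(z';\xi)-m_N(z';\xi')\|\le C\Delta/\sqrt J$. ∎

### B.4 Proof of Proposition 3

Associate to each configuration an input and an output:
$$x(\xi)_b=\big(z_b,\ \varepsilon t_b\big),\qquad F(\xi)_b=\big(P_b(\xi),\ \varepsilon\widehat\chi_b(\xi)\Phi(z)\big).$$
Let $\xi,\xi'$ be regular. Since $|2\alpha-1|\le1$ and clipping is nonexpansive, Lemma 4 with $N=M$ gives
$$\|P(\xi)-P(\xi')\|\le\sigma_0D+2\kappa_M(D+\Delta).$$
By Lemma 4 with $N=M_0$, the output tags $(\widehat\chi_b\Phi(z))_b$ of the two configurations differ by at most
$$\|\widehat\chi(\xi)-\widehat\chi(\xi')\|+\|\widehat\chi(\xi')\|\,D\le C\sqrt{M_0}\,D+\kappa_{M_0}\Delta.$$
As $\|x(\xi)-x(\xi')\|\ge\max\{D,\varepsilon\Delta\}$, we obtain
$$\|F(\xi)-F(\xi')\|\le\Big(\sigma_0+\kappa_{M_0}+C\varepsilon\sqrt{M_0}+\frac{4\kappa_M}\varepsilon\Big)\|x(\xi)-x(\xi')\|.$$
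Choose $M_0$ large, then $\varepsilon$ small, then $M$ large, so that the bracket is at most $\sigma_1$ and Lemma 3 applies. For large $B$, every regular configuration also satisfies
$$\|F(\xi)\|\le\sigma_0\|z\|+C\sqrt M\le\sigma_1\|x(\xi)\|.$$
Thus $x(\xi)\mapsto F(\xi)$ on regular configurations, together with $0\mapsto0$, is well defined and $\sigma_1$-Lipschitz.

The process can reach at most $(n+1)B^n$ configurations through step $n$. Apply the Johnson–Lindenstrauss lemma with $\tau=\sigma_1/\sigma$ to all their input and output tags, together with zero. Replace each tag by its image, which has dimension $O_\sigma(n\ln B)=O_\sigma(B^2)$. Input distances keep at least a fraction $\tau$ of their value, and output distances do not grow. So the map is $\sigma$-Lipschitz on zero and the reachable regular configurations. Kirszbraun's theorem extends it to the required $F$.

Let $x_k=x(\xi_k)$, and let $y_{k,b}$ be the block that the process would write if $b_k=b$. Each block has norm at most $\sqrt2$. Lemmas 2 and 3 and equation (4) give (3). ∎

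### B.5 Proofs of Theorems 2 and 4

With probability at least $1-B^{-3/2}$, each interval $((l-1)T,lT]$ with $l\le\sqrt B$ samples every block. We work on this event intersected with (3). For large $B$, the intersection has probability at least $0.99$.

**Lemma 5.** *Let $L\le\sqrt B$ and $a_1,\dots,a_L>0$. Suppose that layer 1 writes $a_1x_{k,b_k}$ at each step $k\le n$, and that layers $l\ge2$ follow the fresh rule with*
$$f^l(H)=a_lF(H/a_{l-1}).\tag{9}$$
*Then $\overline H^{l,k}=a_lx_k$ for $lT\le k\le n$, whatever the initial histories.*

*Proof.* If a layer writes $a_lx_{k,b_k}$ at every step after $(l-1)T$, then it equals $a_lx_k$ once every block has been visited, hence from step $lT$ on. Layer 1 does so by hypothesis. If the claim holds for layer $l-1$, then after step $(l-1)T$ layer $l$ writes $a_lF_{b_k}(x_k)$, which equals $a_lx_{k,b_k}$ by (3). ∎

*Proof of Theorem 2.* Take $\sigma=1/\lambda$ and $a_l=\lambda^{l-1}\eta/(3\sqrt B)$. The layers (9) are 1-Lipschitz and fix zero. Let the first layer output $a_1y_k$, with $y_k=0$ for $k=0$ and $k>n$.

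This output is predictable and has norm at most $\eta/2$. So Assumption 1 holds, and all exact embeddings have norm at most $\eta/2$. By Lemma 5 and (3),
$$\|\overline H^{L,LT}\|\ge\tfrac34a_L\sqrt B=\tfrac14\lambda^{L-1}\eta.\qquad∎$$

*Proof of Theorem 4.* Choose $\sigma\in(1/3,\gamma)$, and put $\mu=\gamma/\sigma>1$ and $L=\lfloor\sqrt B\rfloor$. Give each node $L$ channels, so that an embedding is $(H^{(1)},\dots,H^{(L)})$. For $l\ge2$, let output channel $l$ be $a_lF(H^{(l-1)}/a_{l-1})$. Solving the local equation channel by channel shows that write-back is the fresh rule for (9).

For the first claim, let output channel 1 be $F(H^{(1)})$. Take $a_1=1$ and $a_l=\mu^{l-2}\sqrt{\mu^2-1}$ for $l\ge2$. Since $\sigma^2(1+a_2^2)=\sigma^2\mu^2=\gamma^2$, the full map is a $\gamma$-contraction with fixed point zero. Start from $(x_0,0,\dots,0)$. By (3) and the uniqueness of local solutions, channel 1 equals $x_k$ through step $n$. By Lemma 5, the error at step $n$ is at least $\frac34a_L\sqrt B$. The initial error is at most $\sqrt{2B}$, so the ratio is at least $a_L/2$.

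For the second claim, take $a_l=\mu^{l-1}\eta/(3\sqrt B)$, and let output channel 1 be $a_1y_k$ as in the proof of Theorem 2. Assumption 1 holds, and every exact fixed point has norm at most $\eta/(2(1-\gamma))$. By Lemma 5, the history at step $n$ has norm at least $\mu^{L-1}\eta/4$.

Both claims follow with $c=\frac12\ln\mu$ for all sufficiently large $B$. ∎
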